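# Zeros of the Averaged Determinant in Gaussian Resonance Scattering: the Large N Boundary Holds at Every N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a GOE or GUE matrix and $\Gamma$ a fixed nonscalar hermitean matrix, real in the GOE case. We prove that for every size $N$ the zeros of $\langle\det(w-H-i\Gamma)\rangle$ lie strictly inside the islands which the large $N$ conformal map assigns to the spectral measure of $\Gamma$. Each island holds exactly its share of them. For hermitean sums with a Gaussian or a Haar rotated summand, the zeros lie on the support of the free convolution, and their counting function differs from the free prediction by at most one. The nonhermitean statement can fail for other phases of the coupling and for non-Gaussian $H$.

## 1. Introduction

The resonances of a chaotic system with many open channels are modelled by the eigenvalues of $H+i\Gamma$. For large matrices they fill one or several islands in the complex plane [1]. Janik, Nowak, Papp, Wambach and Zahed [2] obtained the shores of these islands as conformal images of the cuts of $H+\Gamma$. Hall and Ho [3] made this rigorous for the limiting operators.

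Figure 1 of [2] contains a second observation. When the holomorphic resolvent is continued into the islands it develops cuts of its own, and the islands look like thickened copies of them. These cuts have a natural version at finite $N$: the zeros of the averaged determinant, whose logarithmic derivative approximates the holomorphic resolvent. We ask whether the islands, computed at $N=\infty$, confine these zeros at every $N$.

The exact results known to us are convex bounds. In the hermitean case the zeros are real [4], and the inequality of Marcus, Spielman and Srivastava [5] places them between the two outer edges of the free convolution. It does not concern the inner edges. In the nonhermitean case the Heilmann–Lieb theorem [6] places the imaginary parts between the extreme eigenvalues of $\Gamma$. This detects neither the resonance gap nor the splitting of an island. The finer results on finite free convolution [7] and on the heat flow of polynomials [8] are asymptotic.

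In this paper we show that the confinement is exact. Section 2 collects the standard facts we use, and section 3 states the results. In section 4 we treat the hermitean case by doubling the spectrum. In section 5 we treat the scattering model by comparing two solutions of a linear differential system. Section 6 gives two counterexamples outside our assumptions, and section 7 concludes.

## 2. Averaged Determinants and Subordination

Let $\Gamma$ be hermitean with eigenvalues $a_1,\dots,a_N$, and put

$$p(z)=\prod_j(z-a_j),\qquad G_\Gamma(\omega)=\frac1N\sum_j\frac1{\omega-a_j}.$$

We add a random matrix to $\Gamma$ in one of two ways. In both, $R$ denotes the averaged characteristic polynomial of the sum, $\nu$ the corresponding free convolution, and $G$ the Green's function of $\nu$. The zeros of $R$ are real [4,5].

• *Rotated summand*

Let $B$ be hermitean with eigenvalues $b_j$ and characteristic polynomial $q$, and let $U$ be Haar unitary. Then [5]

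$$R(z)=\langle\det(z-\Gamma-UBU^\dagger)\rangle=\frac1{N!}\sum_{\sigma\in S_N}\prod_j(z-a_j-b_{\sigma(j)})=\hat q(\partial)p(z),\tag{1}$$

where $\hat q(\partial)z^N=q(z)$. Here $\nu$ is the free convolution of the spectral measures of $\Gamma$ and $B$. There are analytic self-maps $\omega_1,\omega_2$ of the upper half-plane, with $\omega_k/z\to1$ as $z\to i\infty$, such that [9]

$$G(z)=G_\Gamma(\omega_1)=G_B(\omega_2)=\frac1{\omega_1+\omega_2-z}.\tag{2}$$

• *Gaussian summand*

Let $H$ be GUE, or GOE if $\Gamma$ is real, with $\langle|H_{jk}|^2\rangle=1/N$ for $j\ne k$. We may take $\Gamma$ diagonal. Only products of disjoint transpositions survive in the average of the determinant, so for every complex $g$

$$\langle\det(z-H-g\Gamma)\rangle=e^{-\partial^2/2N}\prod_j(z-ga_j).\tag{3}$$

Thus $R=e^{-\partial^2/2N}p$, and $\nu$ is the free convolution of the spectral measure of $\Gamma$ with the semicircle law on $[-2,2]$. By Biane's theorem [9], $z=\omega+G_\Gamma(\omega)$ maps

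$$\mathcal O=\Big\{\omega:\ \frac1N\sum_j\frac1{|\omega-a_j|^2}<1\Big\}\tag{4}$$

conformally onto $\mathbb C\setminus\operatorname{supp}\nu$, and $G(z)=G_\Gamma(\omega)$.

## 3. Resonance Scattering Model

Consider $H+i\Gamma$ with Gaussian $H$, the coupling being absorbed in $\Gamma$. The conformal map of [2] is

$$w=i\,(z-2G(z))=i\,(\omega-G_\Gamma(\omega)),\qquad\omega\in\mathcal O.\tag{5}$$

It is injective, since the Cauchy–Schwarz inequality gives $|G_\Gamma(\omega)-G_\Gamma(\omega')|<|\omega-\omega'|$ for distinct points of $\mathcal O$. Let $K=\mathbb C\setminus w(\mathcal O)$. This is the support of the Brown measure of the free version of $H+i\Gamma$ [3].

We call the components of $\operatorname{supp}\nu$ *cuts* and those of $K$ *islands*. The map (5) pairs them off. Both depend only on the spectral measure of $\Gamma$.

**Theorem 1.** *For a rotated or Gaussian summand and every $N$, all zeros of $R$ lie in $\operatorname{supp}\nu$. A cut $I$ contains exactly $N\nu(I)$ of them, counted with multiplicity. Moreover, for all real $x$,*

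$$\big|\,\#\{\text{zeros}\le x\}-N\nu((-\infty,x])\,\big|\le1.\tag{6}$$

**Theorem 2.** *Let $H$ be Gaussian as in section 2, and suppose that $\Gamma$ is not a multiple of the identity. Then all zeros of $\langle\det(w-H-i\Gamma)\rangle$ lie in the interior of $K$. The island paired with a cut $I$ contains exactly $N\nu(I)$ of them.*

For scalar $\Gamma$ the set $K$ is a segment, and it contains the zeros by Theorem 1. The bound (6) is optimal up to a factor of two, since a step function with integer jumps stays at distance at least $1/2$ from any continuous function.

## 4. Hermitean Case

Repeat every eigenvalue of $\Gamma$, and of $B$, $n$ times. This leaves $\nu$ unchanged. Let $R_n$ be the averaged determinant of the resulting model of size $Nn$. In the Gaussian case $R_n=e^{-\partial^2/2Nn}p^n$. Put

$$D_n(x)=\#\{\text{zeros of }R_n\text{ that are}\le x\}-Nn\,\nu((-\infty,x]).$$

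We compare $D_n$ with $D_{2n}$, and then let $n$ grow.

• *A sum of squares*

We first show that $R_2\le R^2$ on the real axis for a rotated summand. We recall this inequality from work of Kunisky, Spielman and Yu [10] and do not claim it as new. We give a proof because we need its strict form.

For two lists of $N$ vectors $\alpha_i,\beta_j\in\mathbb R^2$ define

$$[\alpha,\beta]=\frac1{N!}\sum_\sigma\prod_i\alpha_i\cdot\beta_{\sigma(i)}=\sum_k\binom Nk^{-1}E_k(\alpha)E_k(\beta),$$

where $\prod_i(\alpha_{i1}s+\alpha_{i2})=\sum_kE_k(\alpha)s^k$. The bracket of empty lists is $1$. Let $\alpha\alpha$ be the list with every vector repeated. Let $S_k$ be the average, over all reorderings of each list, of

$$\prod_{i=1}^k\det(\alpha_{2i-1},\alpha_{2i})^2\det(\beta_{2i-1},\beta_{2i})^2\ \big[(\alpha_i)_{i>2k},(\beta_j)_{j>2k}\big]^2 .$$

We claim that

$$[\alpha\alpha,\beta\beta]=[\alpha,\beta]^2-\sum_{1\le k\le N/2}\frac{c_{k-1}-c_k}{4^k}\,S_k,\qquad c_k=\binom Nk^2\Big/\binom{2N}{2k}.\tag{7}$$

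Every term is a symmetric multilinear function of the matrices $\alpha_i\alpha_i^T$, and also of the $\beta_j\beta_j^T$. By polarization it suffices to check the mean of (7) over independent centered Gaussian vectors, with one positive definite covariance for all $\alpha_i$ and another for all $\beta_j$.

All terms are invariant under $\alpha\to T\alpha$, $\beta\to(T^{-1})^T\beta$. We may therefore take the covariances to be $1$ and $\operatorname{diag}(\lambda,\mu)$. Then

$$\Big\langle\prod_j(\beta_{j1}s+\beta_{j2})(\beta_{j1}s'+\beta_{j2})\Big\rangle=(\lambda ss'+\mu)^N,$$

and similarly for $\alpha$. With $h_N=\sum_{k=0}^N\lambda^k\mu^{N-k}$ this gives

$$\langle[\alpha,\beta]^2\rangle=h_N,\qquad\langle S_k\rangle=(4\lambda\mu)^kh_{N-2k},\qquad\langle[\alpha\alpha,\beta\beta]\rangle=\sum_kc_k\lambda^k\mu^{N-k}.$$

Since $c_0=1$ and $c_k=c_{N-k}$, the sum in (7) telescopes coefficient by coefficient. This proves (7).

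For $1\le k\le N/2$ we have

$$\frac{c_k}{c_{k-1}}=\frac{(2k-1)(N-k+1)}{k(2N-2k+1)}<1 .$$

Take $\alpha_i=(x-a_i,1)$ and $\beta_j=(1,-b_j)$. If $N\ge2$ and both spectra are simple, then $S_{\lfloor N/2\rfloor}>0$. In that case

$$R_2(x)<R(x)^2\qquad\text{for all real }x.\tag{8}$$

• *Interlacing*

Let $r_k$ and $s_k$ be the zeros of $R$ and $R_2$ in increasing order. We show that

$$s_{2k-1}\le r_k\le s_{2k}.\tag{9}$$

Consider first a rotated summand. The case $N=1$ is trivial. For $N\ge2$, (8) gives $R_2(r_k)<0$ throughout the connected parameter set $a_1<\dots<a_N$, $b_1<\dots<b_N$. The number of zeros of $R_2$ below $r_k$ is therefore odd and constant on this set. As $B\to0$ we have $R\to p$ and $R_2\to p^2$, so this number lies between $2k-2$ and $2k$. It equals $2k-1$. Continuity extends (9) to multiple eigenvalues.

For a Gaussian summand take an even $L>N$. Apply (9) in degree $L$ to the polynomials $p(z)(z-\Lambda)^{L-N}$ and $q=(z^2-L/N)^{L/2}$, and let $\Lambda\to+\infty$. By (1) all zeros stay bounded below, so the extra ones leave to $+\infty$. Thus (9) holds for $\hat q(\partial)p$ and $\widehat{q^2}(\partial)p^2$. As $L\to\infty$ these two operators converge coefficientwise to $e^{-\partial^2/2N}$ and $e^{-\partial^2/4N}$, which gives (9) again.

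Applied to the model of size $Nn$, (9) yields $|D_{2n}-2D_n|\le1$. By iteration,

$$|D_n-2^{-j}D_{2^jn}|\le1-2^{-j}.\tag{10}$$

• *Large multiplicity*

For $\operatorname{Im}z>0$ define

$$\Phi_n(z)=R_n(z)\exp\Big(-Nn\int\log(z-x)\,d\nu(x)\Big)=\exp\int\frac{D_n(x)}{z-x}\,dx .$$

We show that, locally uniformly on some nonempty open set,

$$\Phi_n\to(1-\tau)^{-1/2},\tag{11}$$

where $\tau$ is analytic with $|\tau|<1$ on the whole upper half-plane. Asymptotics of this type are known [7,11]. We will use the bound $|(1+v)e^{-v}|\le e^{|v|^2/2}$.

In the Gaussian case $R_n(z)=\langle p(z+i\xi/\sqrt{Nn})^n\rangle$ with $\xi$ standard normal. The function $p(\omega)e^{NG^2/2}$ has logarithmic derivative $NG$ in $z$ and behaves as $z^N$ at infinity. It therefore equals $\exp(N\int\log(z-x)\,d\nu)$. Shifting $\xi$ by $i\sqrt{Nn}\,G$ gives

$$\Phi_n=\Big\langle\prod_j\big[(1+v_j)e^{-v_j}\big]^n\Big\rangle,\qquad v_j=\frac{i\xi}{\sqrt{Nn}\,(\omega-a_j)} .$$

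By (4) and dominated convergence, (11) holds with $\tau=\frac1N\sum_j(\omega-a_j)^{-2}$.

In the rotated case put

$$X_i=\frac1{G\,(\omega_1-a_i)}-1,\qquad Y_j=\frac1{G\,(\omega_2-b_j)}-1 .$$

By (2) both lists have sum zero, and

$$z-a_i-b_j=G\,(\omega_1-a_i)(\omega_2-b_j)(1-X_iY_j).$$

The imaginary parts of (2) give, for the mean square norms,

$$\|X\|^2\|Y\|^2=\frac{\operatorname{Im}(\omega_2-z)}{\operatorname{Im}\omega_1}\cdot\frac{\operatorname{Im}(\omega_1-z)}{\operatorname{Im}\omega_2}<1 .$$

The function $G^Np(\omega_1)q(\omega_2)$ also has logarithmic derivative $NG$ and behaves as $z^N$. Hence (1) gives

$$\Phi_n=\sum_k(-1)^k\binom{Nn}k^{-1}e_k(X)\,e_k(Y),$$

where $e_k$ is the elementary symmetric function of the list repeated $n$ times.

The series $\sum_ke_k(X)(s/\sqrt{Nn})^k$ is bounded by $e^{\|X\|^2|s|^2/2}$ and tends to $\exp(-s^2\sum_iX_i^2/2N)$. By Cauchy's estimate and $\binom{Nn}k\ge(Nn/k)^k$, the $k$-th term of $\Phi_n$ is at most $(e\|X\|\|Y\|)^k$ in modulus. This is summable on an open set, since $X,Y\to0$ as $z\to i\infty$. There the termwise limit is $\sum_l\binom{2l}l(\tau/4)^l$ with $\tau=N^{-2}\sum_iX_i^2\sum_jY_j^2$. This is (11).

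• *Proof of Theorem 1*

By (11) the Green's functions of the zeros of $R_n$ converge to $G$ on an open set. So $D_n/n\to0$ away from the atoms of $\nu$. Letting $j\to\infty$ in (10), and using right continuity, we get $|D_n|\le1$ everywhere. For $n=1$ this is (6).

The Poisson integral of $D_n$ is $-\frac1\pi\operatorname{Im}\log\Phi_n$ and lies in $[-1,1]$. By (11) it tends to $\frac1{2\pi}\arg(1-\tau)$ on an open set. By harmonic continuation, every weak-$*$ limit of $D_n$ in $L^\infty$ has this Poisson integral on the whole half-plane. Since $|\tau|<1$, it follows that $D_n$ converges weak-$*$ to a function $D$ with $|D|\le1/4$.

Now take a gap of $\nu$, bounded or not, with mass $c$ to its left. There the $D_n$ are nondecreasing, so they converge to $D$ almost everywhere. Since $D_{n+1}-D_n\in\mathbb Z-Nc$, the number $Nc$ is an integer. The $D_n$ are then integer valued on the gap, and at almost every point of it they vanish for large $n$.

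At such a point (10) gives $|D_1|<1$, hence $D_1=0$. So the gap contains no zero of $R$, and exactly $Nc$ zeros lie to its left. ∎

## 5. Conformal Mapping

By (3), $\langle\det(i\zeta-H-i\Gamma)\rangle=i^N(e^{\partial^2/2N}p)(\zeta)$. The zeros are now complex, and interlacing is not available. Its place is taken by the following statement.

**Lemma.** *Let the real numbers $a_j$ be not all equal, and let $t>0$. If $t\sum_j|\omega-a_j|^{-2}\le1$, then $e^{t\partial^2/2}p$ does not vanish at $\omega-t\sum_j(\omega-a_j)^{-1}$.*

*Proof.* By scaling and conjugation we may take $t=1$ and $\operatorname{Im}\omega\ge0$. Norms are now Euclidean. Put $u_j=(\omega-a_j)^{-1}$, so that $\|u\|\le1$, and write $\omega-\sum_ju_j=x+iy$. Then $y=(1+\|u\|^2)\operatorname{Im}\omega$, whence

$$y\ge0,\qquad\epsilon:=\operatorname{Im}\omega-y/2\ge0 .$$

Define monic polynomials $P_0=e^{\partial^2/2}p$ and $P_j=e^{\partial^2/2}[p/(\zeta-a_j)]$. They satisfy

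$$P_0'=\sum_jP_j,\qquad P_j'=P_0+(a_j-\zeta)P_j .$$

Introduce the matrices of size $N+1$

$$\mathcal A=\begin{pmatrix}x&\mathbf 1^T\\ \mathbf 1&\operatorname{diag}(a_j)\end{pmatrix},\qquad J=\operatorname{diag}(1,-1,\dots,-1),\qquad C(s)=\frac s2J-i\mathcal A ,$$

where $\mathbf 1$ is a column of ones. The vector

$$\psi(s)=\text{const}\cdot e^{-s^2/4+ixs}\,\big(P_0,\dots,P_N\big)^T(x+is)$$

solves $\psi'=-C\psi$. This is the Demkov–Osherov system [12] with an imaginary sweep. The solution never vanishes and has Gaussian decay. We normalize it by $\|\psi(y)\|=1$.

Suppose that $P_0(x+iy)=0$, that is, $\psi_0(y)=0$. Let $\chi$ solve

$$\chi'=C\chi,\qquad\chi(y)=(1,0,\dots,0)^T .$$

We compare $\|\chi\|$ and $\|\psi\|$ in two ways.

*First comparison.* Since $\mathcal A$ is hermitean, every solution of $\phi'=\pm C\phi$ obeys

$$(\|\phi\|^2)'=\pm s\,\phi^\dagger J\phi=\pm s\,(2|\phi_0|^2-\|\phi\|^2).\tag{12}$$

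Since $C$ is symmetric, $\chi^T\psi$ is constant, and it vanishes at $s=y$. So $\bar\chi$ and $\psi$ are orthogonal for all $s$. Bessel's inequality for the vector $(1,0,\dots,0)^T$ gives, for $s\ge0$,

$$\Big(\log\frac{\|\chi\|^2}{\|\psi\|^2}\Big)'=2s\Big(\frac{|\chi_0|^2}{\|\chi\|^2}+\frac{|\psi_0|^2}{\|\psi\|^2}-1\Big)\le0 .$$

Hence

$$\|\chi(s)\|\le\|\psi(s)\|\qquad(s\ge y).\tag{13}$$

In particular $\chi$ also has Gaussian decay.

*Second comparison.* Let $r=(1,u_1,\dots,u_N)^T$. The identities $x+iy+\sum_ju_j=\omega$ and $1+a_ju_j=\omega u_j$ say that

$$r^TC(y)=(-i\omega-y/2)\,r^T .$$

This eigenvalue has real part $\epsilon$. Write $\phi=(\phi_0,\hat\phi)$ and use $C(s)=C(y)+\frac{s-y}2J$. For $\phi'=\pm C\phi$ we obtain

$$(|r^T\phi|^2)'=\pm\Big[2\epsilon|r^T\phi|^2+(s-y)\big(|\phi_0|^2-|u^T\hat\phi|^2\big)\Big].$$

Subtracting (12), the function $V_\phi=|r^T\phi|^2-\|\phi\|^2$ satisfies

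$$V_\phi'=\pm\big(\Delta_\phi-y\,\phi^\dagger J\phi\big),\tag{14}$$

where

$$\Delta_\phi=2\epsilon|r^T\phi|^2+(s-y)\big(\|\hat\phi\|^2-|u^T\hat\phi|^2\big).$$

Because $\|u\|\le1$, we have $\Delta_\phi\ge0$ for $s\ge y$, and also $V_\psi(y)\le0$. Clearly $V_\chi(y)=0$. Both $V_\psi$ and $V_\chi$ vanish at infinity.

Moreover $\int_y^\infty\Delta_\psi\,ds>0$. Otherwise the Cauchy–Schwarz inequality would be an equality, and $\hat\psi(s)$ would be parallel to $\bar u$ for all $s>y$. The monic polynomials $P_1,\dots,P_N$ would then coincide. Since $e^{\partial^2/2}$ is invertible on polynomials, all $a_j$ would be equal.

If $y=0$, integrating (14) gives $V_\psi(0)=\int_0^\infty\Delta_\psi\,ds>0$, a contradiction.

If $y>0$, we use (12) to write (14) as $V_\phi'=\pm\Delta_\phi-(y/s)(\|\phi\|^2)'$. Integration by parts, with $\|\phi(y)\|=1$, gives

$$y\int_y^\infty\frac{\|\phi\|^2}{s^2}\,ds=1+V_\phi(y)\pm\int_y^\infty\Delta_\phi\,ds .$$

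The lower sign belongs to $\psi$ and the upper sign to $\chi$. Therefore

$$y\int_y^\infty\frac{\|\psi\|^2}{s^2}\,ds<1\le y\int_y^\infty\frac{\|\chi\|^2}{s^2}\,ds ,$$

which contradicts (13). ∎

• *Proof of Theorem 2*

The lemma with $t=1/N$ excludes zeros from $w(\overline{\mathcal O})$. This set is closed, because $w$ is continuous on $\overline{\mathcal O}$ and tends to infinity with $\omega$. It contains the complement of $K$, so all zeros are interior to $K$.

Take a positively oriented Jordan curve $\gamma$ in $\mathcal O$ whose image in the $z$-plane encloses the cut $I$ and no other. Its image under (5) encloses the paired island and no other. By the lemma, the functions

$$\omega\mapsto(e^{\theta\partial^2/2N}p)\big(\omega-\theta G_\Gamma(\omega)\big),\qquad0\le\theta\le1,$$

do not vanish on $\gamma$. They therefore have the same winding number. At $\theta=1$ it counts the zeros in the island. At $\theta=0$ it equals

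$$\frac N{2\pi i}\oint_\gamma G_\Gamma\,d\omega=\frac N{2\pi i}\oint_\gamma G_\Gamma\,d(\omega+G_\Gamma)=\frac N{2\pi i}\oint G\,dz=N\nu(I).\qquad∎$$

• *Fixed channels*

Let $\Gamma$ be $g>0$ times a projector of rank $M$, with $0<m=M/N<1$. This is the f-case of [2]. Write $w=x+iy$. On the boundary of $\mathcal O$, (5) gives

$$x=-2\operatorname{Im}\omega,\qquad|\omega-g|^2=\frac{mg}y,\qquad|\omega|^2=\frac{(1-m)g}{g-y}.$$

Eliminating $\omega$ gives the shore. By Theorem 2, for all such $N$ and $M$, every zero satisfies $0<y<g$ and

$$x^2<\frac{4mg}y-\Big(\frac{1-m}{g-y}-\frac my-g\Big)^2 .\tag{15}$$

(The first term on the right appears as $4m/gy$ in the preprint of [2].) Above the critical coupling $g_*^2=(m^{1/3}+(1-m)^{1/3})^3$ there are two islands. They contain exactly $N-M$ and $M$ zeros.

• *Gaussian channels*

For $\Gamma=gAA^T$ with Gaussian $A$, Theorem 2 applies to each realization of $A$. It also applies after averaging over $A$. Indeed, the averaged determinant is linear in $p$, and $\langle p\rangle$ is a Laguerre polynomial with real zeros. The islands are then those built from the Laguerre zeros.

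As $N\to\infty$ at fixed $m$, these zeros follow the Marchenko–Pastur law and have no limit points outside its support. The sums in (4) and (5) thus converge locally uniformly on the limiting $\mathcal O$. By Hurwitz's theorem, every compact set outside the islands of Figure 1 of [2] is eventually free of zeros. For this averaged model we obtain the limiting shore only as an asymptotic bound.

## 6. The Assumptions Revisited

One might expect Theorems 1 and 2 to be cases of a general rule, namely that the zeros always lie in the spectrum of the free sum. There is no such rule.

• *Other phases of the coupling*

A semicircular variable free from $\Gamma$ can be realized as $l+l^\dagger$, where $l^\dagger Tl=\frac1N\operatorname{Tr}T$ for all functions $T$ of $\Gamma$ [13]. With $T=(\omega-g\Gamma)^{-1}$ and $w=\omega+\frac1N\operatorname{Tr}T$,

$$w-g\Gamma-l-l^\dagger=(1-l^\dagger T)\,T^{-1}(1-Tl).$$

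This is invertible when $\|Tl\|^2=\|l^\dagger T\|^2=\frac1N\operatorname{Tr}T^\dagger T<1$. Take

$$\Gamma=\operatorname{diag}(1,-1),\qquad g^2=\frac{9(19+8i)}{544},\qquad\omega^2=g^2-\frac34+i .$$

Then $w^2=g^2+\frac12$, so $w$ is a zero of (3). However,

$$\tfrac12\operatorname{Tr}T^\dagger T=\frac{9+5\sqrt{41}}{10\sqrt{17}}<1 .$$

This zero lies outside the spectrum of the free sum.

• *Non-Gaussian Hamiltonian*

Take $B=\operatorname{diag}(\frac1{35},-1,-1)$ and $\Gamma=23^{-1/2}\operatorname{diag}(0,1,-1)$. Formula (1) is a polynomial identity in the eigenvalues, and it gives

$$\langle\det(UBU^\dagger+i\Gamma)\rangle=\frac1{35}-\frac13\cdot\frac{69}{35}\cdot\frac1{23}=0 .$$

Now let $B$ and $\Gamma$ be free, and put

$$X=\frac{3-9B}{1+13B},\qquad Y=\frac{1-13i\Gamma}{3+9i\Gamma}.$$

Then $48(B+i\Gamma)=(1+13B)(1-XY)(3+9i\Gamma)$. The eigenvalues of $X$ are $2,-1,-1$, and those of $Y$ are $\frac13,\frac16(-1\pm i\sqrt{23})$. Both variables are centered.

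The spectral radius of a product of two centered $*$-free variables is the product of their mean square norms [14]. Here it is $\sqrt{26/27}<1$. So $B+i\Gamma$ is invertible, although the averaged determinant vanishes.

## 7. Conclusions

For a Gaussian Hamiltonian and a fixed coupling matrix, the cuts of $H+\Gamma$ and the islands of $H+i\Gamma$ confine the zeros of the averaged determinants without any finite size correction. Once an island splits, the zeros divide in the predicted proportions at every $N$. These statements concern the averaged determinant, and individual resonances may still cross the shore.

The hermitean result holds for arbitrary rotated summands, and extends the bound of [5] from the extreme zeros to all of them. The nonhermitean result does not extend to all phases of the coupling or to all Hamiltonians. We have not determined the full range of phases for which it holds.

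## References

[1] F. Haake, F. Izrailev, N. Lehmann, D. Saher and H.-J. Sommers, Z. Phys. B 88 (1992) 359.

[2] R. A. Janik, M. A. Nowak, G. Papp, J. Wambach and I. Zahed, Phys. Rev. E 55 (1997) 4100.

[3] B. C. Hall and C.-W. Ho, Lett. Math. Phys. 112 (2022) 19.

[4] J. L. Walsh, Trans. Amer. Math. Soc. 24 (1922) 163.

[5] A. W. Marcus, D. A. Spielman and N. Srivastava, Probab. Theory Relat. Fields 182 (2022) 807.

[6] O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. 25 (1972) 190.

[7] A. W. Marcus, arXiv:2108.07054, where the limit of repeated spectra is used; O. Arizmendi and D. Perales, J. Combin. Theory A 155 (2018) 244; O. Arizmendi, J. Garza-Vargas and D. Perales, Trans. Amer. Math. Soc. 376 (2023) 4383.

[8] B. C. Hall and C.-W. Ho, arXiv:2202.09660; B. C. Hall, C.-W. Ho, J. Jalowy and Z. Kabluchko, arXiv:2308.11685; T. Assiotis, arXiv:2608.05185; *Heat flow on polynomials: a proof of the heat flow conjecture and universality*, arXiv:2612.39626.

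[9] P. Biane, Math. Z. 227 (1998) 143; Indiana Univ. Math. J. 46 (1997) 705.

[10] D. Kunisky, D. A. Spielman and X. Yu, preprint on rank-two permanents and finite free convolutions (attribution from memory).

[11] P. McCullagh, J. Stat. Comput. Simul. 84 (2014) 404.

[12] Yu. N. Demkov and V. I. Osherov, Sov. Phys. JETP 26 (1968) 916.

[13] D. Shlyakhtenko, J. Reine Angew. Math. 500 (1998) 191.

[14] U. Haagerup and F. Larsen, J. Funct. Anal. 176 (2000) 331, Proposition 4.1.
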